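# The Query Complexity of Path-Guided Sampling with Lipschitz Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Path-guided particle-based sampling (PGPS) trains a neural vector field, on its own particles, to follow a path of unnormalized densities. We ask how many evaluations of the path such training needs when computation between evaluations is free. The model may be any finite class of $M$ bounded, $K$-Lipschitz vector fields on $\mathbb R^d$, each paired with a $K$-Lipschitz guess of the log partition function. Let $\delta^2$ be the smallest population loss in the class. Let $S$ bound the initial radius, the speeds, and the first two derivatives of the log-density path and of the models. We give an algorithm that returns a flow with expected total variation error $O(\delta+\epsilon)$ after
$$\mathrm{poly}(d,K,1/\epsilon)\cdot\ln(2M)\cdot\exp\big(O(\sqrt{\ln S\,\ln 2d})\big)$$
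evaluations. It requires no mixing condition and no linearity in the parameters. The last factor grows more slowly than any power of $S$. For large $d$ and $C\ln d\le\ln S\le d$, we prove that this factor is optimal over general paths up to the constant in the exponent, even when $K=1$. If either the finite class or the Lipschitz bound is dropped, $S^{\Omega(1)}$ evaluations are necessary. The main tool is an approximate centerpoint that is a Lipschitz function of the data.

## 1. Introduction

Many learned samplers connect an easy distribution to the target by a path of unnormalized densities, and fit a vector field to the continuity equation of that path. The PGPS method of Fan, Zhou, Tian and Qian (2024) is of this kind. No samples from the path are available, so the network is trained on particles that it has moved itself.

This makes the analysis circular. The loss is informative where the path puts its mass, but the particles go there only if the network is already accurate. Fan et al. bound the sampling error of an accurate $K$-Lipschitz field, with a factor $e^{O(K)}$. They relate accuracy to the loss for infinitely many particles distributed exactly along the path, and they leave the finite-particle problem open. The underlying question is the following.

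> Suppose that some Lipschitz network of a given architecture follows the path well. How many evaluations of the density are needed to find a flow that does nearly as well?

The question is most interesting for stiff paths. A $K$-Lipschitz flow can compress a distribution to width $e^{-K}$, so the derivatives of the log-density, which we bound by $S$, can be exponentially larger than those of the field. The known bound for training-free annealed Langevin sampling is polynomial in the smoothness of the log-density (Guo, Tao and Chen, 2025). One would hope that a good model removes this cost.

We show that it removes most of the cost, and we determine how much remains. Our contributions are the following.

1. **An upper bound for arbitrary Lipschitz classes.** For every finite class of bounded, twice differentiable Lipschitz models, we obtain total variation error within a constant factor of the best root-mean-square residual in the class, plus $O(\epsilon)$. The numbers of particles and queries are polynomial in $d$, $K$, $1/\epsilon$ and $\ln M$, times $\exp(O(\sqrt{\ln S\ln 2d}))$ (Theorem 4.2).
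2. **A matching lower bound.** For large $d$ and $C\ln d\le \ln S\le d$, we construct a small class of $1$-Lipschitz fields and a family of paths, each followed almost exactly by one of these fields. Every algorithm needs $\exp(\Omega(\sqrt{\ln S\ln d}))$ queries to draw one sample (Theorem 4.3).
3. **Both hypotheses are needed.** Without the finite class, or without the Lipschitz bound, the cost is at least a power of $S$, already in dimension one (Proposition 4.5).

These results concern queries and not running time. The algorithm keeps a weight for every model and integrates its own ODE exactly. Its output is a $(K+1)$-Lipschitz aggregate of the models, which need not belong to the class.

## 2. Background

Let $\hat p_t>0$, $t\in[0,1]$, be a path of unnormalized densities on $\mathbb R^d$. Write $Z_t=\int\hat p_t$ and $p_t=\hat p_t/Z_t$. The initial density $\hat p_0=p_0$ is known and can be sampled, and $p_1$ is the target. A **query** at $(t,x)$ returns $\ln\hat p_t(x)$ and its first derivatives in $t$ and $x$. For the Log-weighted Shrinkage path of Fan et al., a query costs one evaluation of the unnormalized log-target and its gradient.

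A **model** is a pair $f=(\phi^f,c^f)$. Here $\phi^f_t(x)$ is a vector field, and $c^f(t)$ is a guess of $\ln Z_t$ with $c^f(0)=0$. Its residual in the continuity equation is
$$\rho_f(t,x)=\dot c^f(t)-\nabla\!\cdot\phi^f_t(x)-\nabla\ln\hat p_t(x)\cdot\phi^f_t(x)-\partial_t\ln\hat p_t(x).\tag{1}$$
The learner is given a class $\mathcal F$ of $M$ models. For example, networks with $P$ weights of 32 bits each have $\ln M=O(P)$, whatever their depth. Our benchmark is
$$\delta^2=\min_{f\in\mathcal F}\int_0^1\mathbb E_{p_t}\big[\rho_f(t,\cdot)^2\big]\,dt.\tag{2}$$
We write $f^*$ for a minimizer. When $c^f(t)=\ln Z_t$, the integrand is the population loss $L_t$ of Fan et al.

Given any pair $(\phi,c)$, let $\dot X_t=\phi_t(X_t)$ with $X_0\sim p_0$, and let $q_t$ be the density of $X_t$. The **deficit** of the particle is
$$D_t=c(t)-\ln\hat p_t(X_t)+\ln q_t(X_t).\tag{3}$$
Liouville's formula gives $\frac{d}{dt}\ln q_t(X_t)=-\nabla\!\cdot\phi_t(X_t)$. Hence $D_0=0$, and $\dot D_t$ is the residual of $(\phi,c)$ at $(t,X_t)$. Computing $X_t$ and $q_t(X_t)$ needs no queries, so each value of $D_t$ costs one query.

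### 2.1 Motivation

For a $K$-Lipschitz model, the first two terms of (1) add up to at most $(d+1)K$ in absolute value. The last term is the same for all models. The third term can be huge, but it is linear in the $d$-dimensional vector $\phi^f_t(x)$, however complicated the network is.

Suppose we keep a probability distribution over the models and move the particles with the mean field. A set of models of weight about $1/S$ can then spoil the flow, and discarding that set teaches us almost nothing.

A centerpoint of the proposed velocities behaves better. Every halfspace that contains it also contains a $1/(d+1)$ fraction of the proposals. Whenever the third term spoils the flow, it therefore exposes many models at once. This argument works only if the divergence of the aggregated field stays under control, and centerpoints can move abruptly when the data are nearly degenerate. We trade the depth of the centerpoint against its Lipschitz constant. This trade-off produces the exponent $\sqrt{\ln S\ln d}$.

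### 2.2 Related Works

Losses of the form (2) are used by Máté and Fleuret (2023), Tian, Panda and Lin (2024), Fan et al. (2024), and Albergo and Vanden-Eijnden (2024). The relation between the residual and the importance weight goes back to Vaikuntanathan and Jarzynski (2008). Albergo and Vanden-Eijnden bound the error of a trained sampler by its loss and the error of its free energy estimate. Chen and Liu (2026) prove convergence of the population gradient flow of the loss under a uniform Poincaré inequality. For GFlowNets, Hu et al. (2026) relate stationarity of the loss to sampling error under conditioning and coverage assumptions. Our upper bound covers the training process itself, with finitely many particles and with no coverage or isoperimetric assumption.

Among training-free methods, annealed Langevin Monte Carlo along a geometric path uses $\widetilde O(d\beta^2\mathcal A^2/\epsilon^6)$ queries, where $\beta$ is the smoothness of the potential and $\mathcal A$ is the action of the path (Guo, Tao and Chen, 2025). That algorithm is also efficient in time, which ours is not. He et al. (2026) develop a discrete counterpart that tolerates a small residual.

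We borrow several ideas.

- Centerpoints and halfspace depth are due to Rado (1946) and Tukey (1975). Their use for discarding hypotheses is familiar from cutting-plane methods (Basu and Oertel, 2017).
- Applying a robust center to block averages is the median-of-means principle (Nemirovsky and Yudin, 1983; Lugosi and Mendelson, 2019).
- We use softmax smoothing (Nesterov, 2005) and exponential weights (Cesa-Bianchi and Lugosi, 2006).
- Favoring models that promise a large partition function follows optimism in reinforcement learning (Jiang et al., 2017). Pedramfar and Ravanbakhsh (2026) use optimism for sampling under bandit feedback.
- Hiding a mode (Ge, Lee and Risteski, 2018) and hiding a walk (Aldous, 1983) are standard ways to prove query lower bounds.

To our knowledge, the Lipschitz centerpoint of Proposition 3.1 is new, as is the construction in Section 5, which hides a mode using a $1$-Lipschitz field.

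## 3. Training with a Lipschitz Centerpoint

The algorithm takes an accuracy $\epsilon$ and the constants $K,R,S$ of Assumption 4.1. Informally, $K$ bounds the Lipschitz constants, $R$ bounds the speeds and the initial radius, and $S$ bounds all other derivatives.

### 3.1 A Lipschitz Centerpoint

Let $Y$ be a random vector in $\mathbb R^d$ on a finite probability space. We call a point $y$ **$(\alpha,\lambda)$-deep** for $Y$ if
$$\mathbb P\big(\langle u,Y-y\rangle\ge-\lambda\big)\ge\alpha\qquad\text{for every unit vector }u.$$

**Proposition 3.1.** *Fix a finite probability space and an integer $J\ge1$, and let $B=(2d+2)^J$. There is a map $\mathcal C$ from random vectors with $|Y|\le1$ to $\mathbb R^d$ such that $\mathcal C(Y)$ is $(B^{-1},B^{-J})$-deep for $Y$, and*
$$|\mathcal C(Y)-\mathcal C(Y')|\le56B^5\,\mathbb E|Y-Y'|.$$

The inverse depth and the Lipschitz constant are $(2d)^{O(J)}$, while the tolerance is at most $(2d)^{-J^2}$. The proof is in Appendix A.1.

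### 3.2 Aggregating the Models

Set
$$\eta=\frac{\epsilon}{16dS},\qquad J=\left\lceil\sqrt{\frac{\ln(2S/\eta)}{\ln(2d+2)}}\,\right\rceil,\qquad B=(2d+2)^J,\qquad L=56B^5,\qquad n=\left\lceil\Big(\frac{16dKL}{\epsilon}\Big)^2\right\rceil.\tag{4}$$
Let $\pi$ be a distribution on $\mathcal F$, and put $\bar\phi=\mathbb E_\pi\phi^f$ and $c^\pi=\mathbb E_\pi c^f$. For $f_1,\dots,f_n$ independent with law $\pi$, define
$$Y_t(x)=\frac1n\sum_{i=1}^n\phi^{f_i}_t(x)-\bar\phi_t(x),\qquad v_t(x)=2R\;\mathcal C\Big(\frac{Y_t(x)}{2R}\Big).$$
The map $\mathcal C$ acts on the whole random vector, so $v$ is deterministic. Let $\tilde v$ be the convolution of $v$ in $x$ with a smooth probability density supported in the ball of radius $\eta$. The **aggregate** of $\pi$ is the pair $(\phi^\pi,c^\pi)$, where
$$\phi^\pi=\bar\phi+\tilde v.$$
We write $\rho_\pi$ for its residual.

### 3.3 Learning the Weights

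A stiff path can ruin a particle in a very short time, so a query at a random time will usually miss the failure. We locate the failure by bisection instead.

**Algorithm 1: Probe$(\pi,s)$.**

1. Draw $X_0\sim p_0$ and $U\sim\mathrm{Unif}(0,2)$. Let $X_t$ and $D_t$ be the trajectory and the deficit under the aggregate of $\pi$.
2. If $|X_0|\le R$ and $D_s>U$, bisect $[0,s]$, always keeping an interval $[a,a']$ with $D_a\le U<D_{a'}$. Stop after $\lceil C_1\ln(dKS/\epsilon)\rceil$ steps, where $C_1$ is a large universal constant. Call the final interval $I$, and let $\sigma_I=(D_{a'}-D_a)/|I|$.
3. If step 2 ran and $\sigma_I\ge\epsilon$, declare a *hit*. Draw $\tau$ uniformly from $I$, query $(\tau,X_\tau)$, and set
$$\xi_f=\min\{n,\ \rho_f(\tau,X_\tau)_+/\sigma_I\}\quad\text{for every }f.$$
Otherwise set $\xi_f=0$ for every $f$.
4. Return the losses $\ell(f)=8(\xi_f+\epsilon\xi_f^2)-\tfrac12c^f(s)$.

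The last term of the loss is the optimism. A flow that misses a mode can have a small residual on all of its own particles, but only by underestimating $Z_s$.

**Algorithm 2: Train$(\mathcal G,s)$, for $\mathcal G\subseteq\mathcal F$.**

1. Let $N=\lceil(17n^2/\epsilon)^2\ln(2M)\rceil$ and $\gamma=\sqrt{8\ln(2M)/N}/(17n^2)$. Let $\pi_1$ be uniform on $\mathcal G$.
2. For $i=1,\dots,N$, set $\ell_i=\mathrm{Probe}(\pi_i,s)$ and $\pi_{i+1}(f)\propto\pi_i(f)e^{-\gamma\ell_i(f)}$.
3. Return $\phi^{\pi_i}$ for a uniformly random $i\le N$.

Algorithm 2 needs every model in $\mathcal G$ to know $\ln Z_t$ up to an additive constant on $[0,s]$. We arrange this by extending the horizon gradually.

**Algorithm 3: The sampler.** Let $T=\lceil4K\rceil$, $t_j=j/T$ and $z_0=0$. For $j=1,\dots,T$:

1. Let $\mathcal G_j=\{f:\ |c^f(t_i)-z_i|\le1/5\text{ for all }i<j\}$. If this set is empty, return the zero field.
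2. If $j=T$, return Train$(\mathcal G_T,1)$.
3. Otherwise run Train$(\mathcal G_j,t_j)$, move a fresh particle with the resulting field, and record $\ln(\hat p_{t_j}/q_{t_j})(X_{t_j})$. Repeat this independently $2\lceil4\ln(T/\epsilon)\rceil+1$ times, and let $z_j$ be the median of the records.

## 4. Theoretical Analysis

Throughout, $c$ and $C$ denote positive universal constants. All proofs are in Appendix A.

**Assumption 4.1.** The function $\ln\hat p$ and all models are $C^2$ in $(t,x)$, and $\sup_tZ_t<\infty$. For some $K\ge1$ and $S\ge R\ge2$:

1. **Lipschitz models.** $\|\nabla\phi^f_t(x)\|_{\rm op}\le K$ and $|\dot c^f(t)|\le K$ for all $f,t,x$.
2. **Bounded range.** $|\phi^f_t(x)|\le R$ for all $f,t,x$, and $p_0(|x|>R)\le\epsilon$.
3. **Finite stiffness.** On $[0,1]\times\{|x|\le3R\}$, all first and second partial derivatives in $(t,x)$ of $\ln\hat p$, of $c^f$, and of the components of $\phi^f$ are at most $S$ in absolute value.

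Among the constants of Fan et al., the spatial Lipschitz constant of the network enters through $K$. Its speed and its Lipschitz constant in time enter only through $S$. We assume nothing about exact solutions of the continuity equation.

**Theorem 4.2.** *Let $0<\epsilon\le10^{-4}$ and let Assumption 4.1 hold. Algorithm 3 uses at most*
$$\Big(\frac{dK}{\epsilon}\Big)^{C}\,\ln(2M)\,\exp\Big(C\sqrt{\ln S\,\ln 2d}\Big)\tag{5}$$
*particles and queries. It returns a $(K+1)$-Lipschitz vector field. If $\delta\le10^{-4}$, the law $q_1$ generated by this field satisfies*
$$\mathbb E\,\mathrm{TV}(q_1,p_1)\le70\,\delta+9\,\epsilon.$$

The algorithm does not need to know $\delta$. Since $\mathrm{TV}\le1$, the bound $10^4\delta+9\epsilon$ holds for every $\delta$. After training, further samples cost no queries. For each $a>0$, the last factor in (5) is at most $S^a(2d)^{C^2/(4a)}$. When $S=e^{O(K)}$, it is $\exp(O(\sqrt{K\ln 2d}))$.

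The theorem can also be stated with the loss of Fan et al. Suppose that $\ln Z_t$ is $C^2$, with its first two derivatives bounded by $K\le S$. The $C^1$ functions $g$ on $[0,1]$ with $|g|,|g'|\le K$ have a uniform $\epsilon$-net of size $e^{O(K/\epsilon)}$. Pair each network $\phi^\theta$ with each element of this net as $\dot c$. Then $\ln M$ grows by $O(K/\epsilon)$, and
$$\delta\le\min_\theta\Big(\int_0^1L_t(\theta)\,dt\Big)^{1/2}+\epsilon.$$

The last factor in (5) cannot be avoided.

**Theorem 4.3.** *Let $d\ge C$ and $C\ln d\le\ln S\le d$, and put $Q=\exp(c\sqrt{\ln S\ln d})$. There are a log-concave product density $p_0$, a class $\mathcal F$ with $M\le S$, and a family of paths starting at $p_0$, with the following properties.*

1. *Each path satisfies Assumption 4.1 with $K=1$ and $\epsilon=10^{-4}$, and has $\delta\le\min\{10^{-4},1/Q\}$.*
2. *Let a randomized algorithm know $p_0$ and $\mathcal F$, make at most $Q$ queries, and output one point. For some path in the family, the law of its output is at total variation distance at least $1/2$ from $p_1$.*

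When $S\ge d$, polynomial factors in $d$ are absorbed by the last factor of (5). The two theorems therefore match.

**Corollary 4.4.** *Consider all instances satisfying Assumption 4.1 with $K\le d$, $\ln M\le d$, $\epsilon=10^{-4}$ and $\delta\le10^{-4}$. For $d\ge C$ and $C\ln d\le\ln S\le d$, the minimax number of queries needed to sample within total variation distance $1/4$ is*
$$\exp\Big(\Theta\big(\sqrt{\ln S\,\ln d}\big)\Big).$$

Finally, a cost subpolynomial in $S$ requires both the class and the Lipschitz bound.

**Proposition 4.5.** *Let $d=1$, $\epsilon=10^{-4}$ and $S\ge C$. In each of the following settings, sampling with total variation error below $1/2$ needs at least $S^c$ queries in the worst case.*

1. *No class is given. The path is only promised to admit some model that satisfies Assumption 4.1 with $K=1$, has $|\phi|,|\partial_t\phi|\le1$, and has $|\rho|\le S^{-c}$ everywhere.*
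2. *A class with $M\le S$ and $\delta=0$ is given, but Assumption 4.1 holds only with $K=S$.*

## 5. Hiding a Mode with a Lipschitz Field

We describe the instance behind Theorem 4.3. Fix a smooth nondecreasing function $H$ with $H=0$ on $(-\infty,0]$, $H=1$ on $[1,\infty)$, and $H'\le2$. Let $G(y)=\int_{-\infty}^yH$. For integers $b\ge2$ and $m\ge1$ with $mb\le d$, let the coordinates of $y\in\mathbb R^d$ be independent under $p_0$, each with the log-concave density
$$\nu(y)\propto\exp\big(y/b-G(y)\big).$$

Arrange $mb$ of the coordinates in $m$ levels of size $b$. A secret $\omega\in\{1,\dots,b\}^m$ selects one coordinate $\zeta_k=y_{k,\omega_k}$ from each level. Only these coordinates move:
$$\dot\zeta_k=b\,W_{k-1},\qquad W_0=1,\qquad W_k=\prod_{j\le k}bH(\zeta_j).\tag{6}$$
This field is divergence-free. Along its trajectories, the change in $\ln p_0$ telescopes:
$$\frac d{dt}\ln p_0=\sum_{k=1}^m\Big(\frac1b-H(\zeta_k)\Big)bW_{k-1}=\sum_{k=1}^m(W_{k-1}-W_k)=1-W_m.\tag{7}$$
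The flow thus thins the density uniformly wherever some selected coordinate is negative. It deposits the mass in the region where all of them are positive. Uniform thinning cannot be observed when the partition function is unknown.

The field (6) has derivatives of order $b^m$, but each level depends only on earlier levels. We can therefore make it $1$-Lipschitz by shrinking each level by a factor of about $b^m$ relative to the previous one. The stiffness becomes $S=b^{O(m^2)}$, and there are $b^m$ possible secrets. For $b\approx\sqrt d$, this gives $b^m=\exp(\Theta(\sqrt{\ln S\ln d}))$. Appendix A.3 adds a cutoff that stops a single query from testing many secrets.

## 6. Conclusion

We gave a finite-particle guarantee for path-guided sampling with any finite class of smooth, bounded Lipschitz models. In the range of Corollary 4.4, the query cost of stiffness is $\exp(\Theta(\sqrt{\ln S\ln d}))$. Without a model, the cost is at least a power of $S$.

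Our algorithm is not efficient in time, and it is open which architectures allow an efficient version. The upper bound covers Log-weighted Shrinkage paths that satisfy Assumption 4.1, but our hard paths are not of that form. They also start from a strongly anisotropic density and have a tiny but positive loss. We do not know whether the lower bound persists for Log-weighted Shrinkage paths, or when $\delta=0$.

## References

- Albergo, M. S. and Vanden-Eijnden, E. (2024). NETS: A non-equilibrium transport sampler. arXiv:2410.02711.
- Aldous, D. (1983). Minimization algorithms and random walk on the $d$-cube. *Annals of Probability* 11.
- Basu, A. and Oertel, T. (2017). Centerpoints: A link between optimization and convex geometry. *SIAM Journal on Optimization* 27.
- Cesa-Bianchi, N. and Lugosi, G. (2006). *Prediction, Learning, and Games*. Cambridge University Press.
- Chen, H. and Liu, S. (2026). Transport along local annealing paths: Wasserstein geometry and multimodal sampling. arXiv:2611.05605.
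- Fan, M., Zhou, R., Tian, C. and Qian, X. (2024). Path-guided particle-based sampling. *ICML*. arXiv:2412.03312.
- Ge, R., Lee, H. and Risteski, A. (2018). Simulated tempering Langevin Monte Carlo II: An improved proof using soft Markov chain decomposition. arXiv:1812.00793.
- Guo, W., Tao, M. and Chen, Y. (2025). Provable benefit of annealed Langevin Monte Carlo for non-log-concave sampling. *ICLR*. arXiv:2407.16936.
- He, Y., Jiang, T., Lei, Z., Wang, S. and Zhang, C. (2026). Understanding simulated annealing: From weak Poincaré inequalities to a discrete optimal transport framework. arXiv:2605.05877.
- Hu, R., Chen, Y., Li, Z. and Huang, L. (2026). Towards understanding the training of GFlowNets: A theoretical perspective. arXiv:2610.13711.
- Jiang, N., Krishnamurthy, A., Agarwal, A., Langford, J. and Schapire, R. E. (2017). Contextual decision processes with low Bellman rank are PAC-learnable. *ICML*.
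- Lugosi, G. and Mendelson, S. (2019). Sub-Gaussian estimators of the mean of a random vector. *Annals of Statistics* 47.
- Máté, B. and Fleuret, F. (2023). Learning interpolations between Boltzmann densities. *TMLR*.
- Nemirovsky, A. S. and Yudin, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.
- Nesterov, Y. (2005). Smooth minimization of non-smooth functions. *Mathematical Programming* 103.
- Pedramfar, M. and Ravanbakhsh, S. (2026). The tilted sampling problem: Optimism, posterior sampling, and logarithmic regret. arXiv:2610.21908.
- Rado, R. (1946). A theorem on general measure. *Journal of the London Mathematical Society* 21.
- Tian, Y., Panda, N. and Lin, Y. T. (2024). Liouville flow importance sampler. *ICML*.
- Tukey, J. W. (1975). Mathematics and the picturing of data. *Proceedings of the International Congress of Mathematicians*.
- Vaikuntanathan, S. and Jarzynski, C. (2008). Escorted free energy simulations: Improving convergence by reducing dissipation. *Physical Review Letters* 100.

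## A. Proofs

### A.1 Proof of Proposition 3.1

We use Helly's theorem: a finite family of convex sets in $\mathbb R^d$ has a common point if every subfamily of at most $d+1$ sets has one.

**Lemma A.1.** *If $y$ is $(\alpha,\lambda)$-deep, then some $(\alpha/(d+1),0)$-deep point lies within distance $\lambda$ of $y$.*

*Proof.* For each event $E$ with $\mathbb P(E^c)<\alpha/(d+1)$, let $C_E$ be the intersection of $\operatorname{conv}Y(E)$ with the closed ball of radius $\lambda$ about $y$. The intersection $E'$ of at most $d+1$ such events has $\mathbb P(E'^c)<\alpha$. If $\operatorname{conv}Y(E')$ missed the ball, separation would give a unit vector $u$ with $\langle u,Y-y\rangle<-\lambda$ on $E'$. This contradicts the depth of $y$. By Helly's theorem, the sets $C_E$ have a common point $y'$.

Suppose that $\mathbb P(\langle u,Y-y'\rangle\ge0)<\alpha/(d+1)$ for some unit vector $u$. Then $E=\{\langle u,Y-y'\rangle<0\}$ is one of our events, but $y'\notin\operatorname{conv}Y(E)$. This is a contradiction. ∎

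**Construction.** Let $\alpha_j=(2d+2)^{-j}$ and $\lambda_j=B^{-j}$. Let $\mathcal N$ be a net of the unit sphere with mesh $B^{-J-1}/10$ and $2\le|\mathcal N|\le(30B^{J+1})^d$. Then $\ln|\mathcal N|\le7dJ\ln B$. For $u\in\mathcal N$ and $1\le j\le J$, define an upper quantile and its local average:
$$Q_u(a)=\max\{r:\ \mathbb P(\langle u,Y\rangle\ge r)\ge a\},\qquad h_j(u)=\frac1{\alpha_j}\int_{\alpha_j}^{2\alpha_j}Q_u(a)\,da.$$
Since $Q_u$ is nonincreasing, $Q_u(2\alpha_j)\le h_j(u)\le Q_u(\alpha_j)$.

Put $\mu_j=\lambda_j/(4\ln|\mathcal N|)$ and $\theta_j=2B\lambda_{j-1}$. Starting from $y_0=0$, let
$$F_j(z)=\mu_j\ln\sum_{u\in\mathcal N}\exp\frac{\langle u,z\rangle-h_j(u)}{\mu_j},\qquad y_j=\arg\min_z\Big\{F_j(z)+\frac{|z-y_{j-1}|^2}{2\theta_j}\Big\}.$$
We set $\mathcal C(Y)=y_J$. The function $F_j$ is convex with $|\nabla F_j|\le1$, and
$$y_j+\theta_j\nabla F_j(y_j)=y_{j-1}.\tag{8}$$
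Hence $|y_j|\le\sum_i\theta_i\le4B$ and $|Y-y_j|\le5B$.

**Depth.** We show by induction that $y_j$ is $(\alpha_j,\lambda_j)$-deep. This holds for $j=0$ because $|Y|\le1$.

For $j\ge1$, Lemma A.1 gives a $(2\alpha_j,0)$-deep point $y'$ with $|y'-y_{j-1}|\le\lambda_{j-1}$. It satisfies $\langle u,y'\rangle\le Q_u(2\alpha_j)\le h_j(u)$ for all $u\in\mathcal N$, so $F_j(y')\le\lambda_j/4$. By the definition of $y_j$,
$$\max_{u\in\mathcal N}\big\{\langle u,y_j\rangle-Q_u(\alpha_j)\big\}\le F_j(y_j)\le\frac{\lambda_j}4+\frac{\lambda_{j-1}^2}{2\theta_j}=\frac{\lambda_j}2.$$
Thus $\mathbb P(\langle u,Y-y_j\rangle\ge-\lambda_j/2)\ge\alpha_j$ for all $u\in\mathcal N$. Replacing an arbitrary unit vector by its nearest net point changes $\langle u,Y-y_j\rangle$ by at most $5B\cdot B^{-J-1}/10\le\lambda_j/2$. This completes the induction.

**Lipschitz constant.** In this paragraph, primes denote the objects built from $Y'$. The $L^1(0,1)$ distance between two quantile functions is the $W_1$ distance between the corresponding laws. Therefore
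$$\|h_j-h_j'\|_\infty\le\alpha_j^{-1}\,\mathbb E|Y-Y'|.$$
The gradient $\nabla F_j(z)$ is the mean of $u$ under the softmax weights on $\mathcal N$. Along the segment from $h_j$ to $h_j'$, its derivative is $-\mu_j^{-1}\operatorname{Cov}(u,h_j'(u)-h_j(u))$. It follows that $|\nabla F_j(z)-\nabla F_j'(z)|\le\|h_j-h'_j\|_\infty/\mu_j$.

Subtract the two versions of (8), take the inner product with $y_j-y_j'$, and use the monotonicity of $\nabla F_j$. This gives
$$|y_j-y_j'|\le|y_{j-1}-y_{j-1}'|+\frac{\theta_j}{\mu_j\alpha_j}\,\mathbb E|Y-Y'|.$$
We have $\theta_j/\mu_j=8B^2\ln|\mathcal N|$ and $\sum_j\alpha_j^{-1}\le2B$. The Lipschitz constant is thus at most $112\,dJB^3\ln B$. Since $2dJ\le B$ and $\ln B\le B$, this is at most $56B^5$. ∎

### A.2 Proof of Theorem 4.2

For a pair $(\phi,c)$, put $w_t=(p_t/q_t)(X_t)$ and $\Delta_t=c(t)-\ln Z_t$. All fields below are bounded and have a bounded, jointly continuous spatial gradient. Their flows are therefore diffeomorphisms, and
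$$D_t=\Delta_t-\ln w_t,\qquad\mathbb E[w_tg(X_t)]=\mathbb E_{p_t}g,\qquad\mathrm{TV}(q_t,p_t)=\mathbb E(1-w_t)_+=\mathbb E(w_t-1)_+.\tag{9}$$

**Lemma A.2.** *For all $t$, $|c^{f^*}(t)-\ln Z_t|\le\delta$.*

*Proof.* We may assume $\delta<\infty$. Along the flow of $f^*$,
$$e^{-D_t}=1-\int_0^t\rho_{f^*}(r,X_r)e^{-D_r}\,dr.$$
Take expectations and use (9). Fubini's theorem applies because $e^{-\Delta_r}$ is bounded. We obtain $e^{-\Delta_t}=1-\int_0^te^{-\Delta_r}\,\mathbb E_{p_r}\rho_{f^*}\,dr$. The solution of this linear equation is $\Delta_t=\int_0^t\mathbb E_{p_r}\rho_{f^*}\,dr$, and the claim follows from the Cauchy–Schwarz inequality. ∎

The next lemma says that a large residual of the aggregate is shared by many blocks of models.

**Lemma A.3.** *The field $\phi^\pi$ is $(K+1)$-Lipschitz in $x$ and bounded by $R+1$. At every $(t,x)$ with $|x|\le3R$,*
$$\mathbb P_{f_1,\dots,f_n\sim\pi}\Big(\frac1n\sum_i\rho_{f_i}(t,x)\ge\rho_\pi(t,x)-\frac\epsilon4\Big)\ge\frac1{2B}.$$

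*Proof.* By independence, $\mathbb E|Y_t(x)-Y_t(x')|\le K|x-x'|/\sqrt n$. By Proposition 3.1, $v$ is jointly continuous, and $v$ and $\tilde v$ are Lipschitz in $x$ with constant $LK/\sqrt n\le\epsilon/(16d)$. This gives the Lipschitz claim, and also
$$|\nabla\!\cdot\tilde v|\le\epsilon/16,\qquad|\tilde v-v|\le\eta.$$
By (4), $2RB^{-J}\le\eta$. So $\tilde v_t(x)$ is $(B^{-1},2\eta)$-deep for $Y_t(x)$. Since $|\bar\phi+Y|\le R$, depth in the direction of $\phi^\pi$ gives $|\phi^\pi|\le R+2\eta\le R+1$.

By (1),
$$\frac1n\sum_i\rho_{f_i}-\rho_\pi=-\nabla\ln\hat p_t\cdot(Y-\tilde v)+\nabla\!\cdot\tilde v+V,$$
where $V$ is the centered average of the $n$ variables $\dot c^{f_i}-\nabla\!\cdot\phi^{f_i}$. By depth, the first term is at least $-2\eta\sqrt d\,S\ge-\epsilon/8$ with probability at least $1/B$. Each of the $n$ variables is bounded by $2dK$, so Chebyshev's inequality gives
$$\mathbb P(|V|>\epsilon/16)\le\frac{1024\,d^2K^2}{n\epsilon^2}\le\frac4{L^2}\le\frac1{2B}.$$
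Adding the three bounds proves the lemma. ∎

The following inequality explains the optimistic term in the loss.

**Lemma A.4.** *If $w>0$, $\mathbb Ew=1$, and $\Delta\in[-1,1]$ is a constant, then*
$$\mathbb E\min\{2,(\Delta-\ln w)_+\}-\Delta/2\ge\tfrac12\mathbb E(1-w)_+.$$

*Proof.* Let $\Phi=\min\{2,(\Delta-\ln w)_+\}-\Delta/2$. If $\Delta\le0$, then
$$2\Phi\ge\min\{2,(\Delta-\ln w)_+\}+|\Delta|\ge\min\{2,(-\ln w)_+\}\ge(1-w)_+.$$
If $\Delta>0$, it suffices to show $\Phi\ge\frac12(1-w)_++\frac12(1-w)$, because the last term has mean zero. There are three cases.

- If $\Delta-\ln w\ge2$, then $\Phi\ge3/2$.
- If $\Delta-\ln w<2$ and $w\le1$, then $\Phi=\Delta/2-\ln w\ge1-w$.
- If $w>1$, then $\Phi\ge\frac12(\Delta-\ln w)-\frac12\Delta\ge\frac12(1-w)$. ∎

Call $\mathcal G$ **calibrated up to time $s$** if $f^*\in\mathcal G$ and $|c^f(t)-\ln Z_t|\le1$ for all $f\in\mathcal G$ and $t\le s$.

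**Lemma A.5.** *Let $\pi$ be supported on a set calibrated up to time $s$. Let $q_s$ be generated by $\phi^\pi$, and let $\ell=\mathrm{Probe}(\pi,s)$. Then*
$$\mathbb E\big[\mathbb E_{f\sim\pi}\ell(f)-\ell(f^*)\big]\ge\tfrac12\mathrm{TV}(q_s,p_s)-3\epsilon-31\delta-219\delta^2.$$

*Proof.* **Step 1: the final interval.** If $|X_0|\le R$, the trajectory stays in the ball of radius $3R$. On that ball, the speed, $|\rho_\pi|$, and the space-time Lipschitz constants of all $\rho_f$ are bounded by a fixed polynomial in $dKS$. So for $C_1$ large enough:

- each $\rho_f(t,X_t)$ varies by at most $\epsilon/4$ on $I$;
- $D_t$ varies by at most $1$ on $I$, and hence $D_t\le3$ on $I$.

Given $X_0$, a dyadic interval $I=[a,a']$ can be selected only if $D_a\le U<D_{a'}$. Therefore
$$\mathbb P(I\text{ is selected}\mid X_0)\le(\sigma_I)_+|I|/2.\tag{10}$$
The intervals with $\sigma_I<\epsilon$ have total probability at most $\epsilon/2$, and $\mathbb P(|X_0|>R)\le\epsilon$. It follows that
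$$2\,\mathbb P(\text{hit})\ge\mathbb E\min\{2,(D_s)_+\}-3\epsilon.\tag{11}$$

**Step 2: every hit is costly for $\pi$.** Fix an outcome with a hit. By the mean value theorem, $\rho_\pi(t',X_{t'})=\sigma_I$ for some $t'\in I$. Apply Lemma A.3 at $(t',X_{t'})$, and use Step 1 to move to $(\tau,X_\tau)$. With probability at least $1/(2B)$ over $f_1,\dots,f_n$,
$$\frac1n\sum_i\rho_{f_i}(\tau,X_\tau)\ge\sigma_I-\frac\epsilon2\ge\frac{\sigma_I}2.$$
On this event $\frac1n\sum_i\xi_{f_i}\ge\frac12$. Indeed, either no term is truncated, or some term equals $n$.

Suppose that $\mathbb E_\pi(\xi_f+\epsilon\xi_f^2)<1/4$. Then $\xi_f$ has mean below $1/4$ and variance below $1/(4\epsilon)$. Chebyshev's inequality bounds the probability of the event by $4/(\epsilon n)<1/(2B)$, which is a contradiction.

So $8\,\mathbb E_\pi(\xi_f+\epsilon\xi_f^2)\ge2$ at every hit. Calibration gives $|\Delta_t|\le1$ for the aggregate on $[0,s]$. By (9), (11) and Lemma A.4,
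$$\mathbb E\,\mathbb E_\pi\ell(f)\ge2\,\mathbb P(\text{hit})-\tfrac12c^\pi(s)\ge\tfrac12\mathrm{TV}(q_s,p_s)-3\epsilon-\tfrac12\ln Z_s.\tag{12}$$

**Step 3: hits are cheap for $f^*$.** For $t\le s$, the bound $D_t\le3$ implies $w_t\ge e^{-4}$. Put $g_t=|\rho_{f^*}(t,X_t)|\,\mathbf 1\{D_t\le3\}$. By (9),
$$\mathbb E\int_0^sg_t^2\,dt\le e^4\delta^2.$$
By (10), given $X_0$, the sub-probability density of $\tau$ on a hit is at most $\sigma_I/2$ on each interval $I$. It vanishes unless $\sigma_I\ge\epsilon$ and $D_\tau\le3$. The factor $\sigma_I$ cancels the denominator of $\xi_{f^*}$, so
$$\mathbb E\,\xi_{f^*}\le\tfrac12\mathbb E\int_0^sg_t\,dt\le\tfrac12e^2\delta,\qquad\epsilon\,\mathbb E\,\xi_{f^*}^2\le\tfrac12\mathbb E\int_0^sg_t^2\,dt\le\tfrac12e^4\delta^2.$$
With Lemma A.2, this gives
$$\mathbb E\,\ell(f^*)\le(4e^2+\tfrac12)\delta+4e^4\delta^2-\tfrac12\ln Z_s.$$
Subtracting this from (12) proves the lemma. ∎

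**Lemma A.6.** *If $\mathcal G$ is calibrated up to time $s$, the output of* Train$(\mathcal G,s)$ *satisfies $\mathbb E\,\mathrm{TV}(q_s,p_s)\le8\epsilon+70\delta$.*

*Proof.* We use the regret bound for exponential weights (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). For at most $M$ experts and any sequence of losses in an interval of length $A$,
$$\sum_{i=1}^N\big(\mathbb E_{\pi_i}\ell_i(f)-\ell_i(f^*)\big)\le\frac{\ln M}\gamma+\frac{N\gamma A^2}8.$$
Here we may take $A=17n^2$, and the right side is at most $N\epsilon$. Apply Lemma A.5 conditionally on each $\pi_i$ and average over $i$. This gives
$$\mathbb E\,\mathrm{TV}(q_s,p_s)\le8\epsilon+62\delta+438\delta^2.$$
The claim follows when $\delta\le1/70$, and it is trivial otherwise. ∎

**Accuracy of Algorithm 3.** Call $z_i$ *good* if $|z_i-\ln Z_{t_i}|\le1/10$. The value $z_0$ is good. Suppose that $z_0,\dots,z_{j-1}$ are good. Lemma A.2 gives $f^*\in\mathcal G_j$. For $f\in\mathcal G_j$ and $t\in[t_i,t_{i+1}]$ with $i<j$,
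$$|c^f(t)-\ln Z_t|\le|c^f(t_i)-c^{f^*}(t_i)|+\frac{2K}T+\delta\le\frac25+\frac12+\delta\le1.$$
So $\mathcal G_j$ is calibrated up to time $t_j$.

Each record at stage $j$ equals $\ln Z_{t_j}+\ln w_{t_j}$. By (9), Markov's inequality and Lemma A.6,
$$\mathbb P\big(|\ln w_{t_j}|>\tfrac1{10}\big)\le\Big(\frac1{1-e^{-0.1}}+\frac1{e^{0.1}-1}\Big)(8\epsilon+70\delta)\le\frac14.$$
By Hoeffding's inequality, the median $z_j$ fails to be good with probability at most $\epsilon/T$. Thus $\mathcal G_T$ is calibrated up to time $1$ with probability at least $1-\epsilon$. One more application of Lemma A.6 gives the error bound $9\epsilon+70\delta$.

**Cost of Algorithm 3.** The algorithm makes $O(K\ln(K/\epsilon))$ calls to Train. Each call uses $N=O(n^4\epsilon^{-2}\ln(2M))$ particles, and each particle uses $O(\ln(dKS/\epsilon))$ queries. By (4), $n=O(d^2K^2B^{10}/\epsilon^2)$ and
$$\ln B\le\sqrt{2\ln S\,\ln(2d+2)}+2\ln(32d/\epsilon).$$
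Multiplying these bounds gives (5). ∎

### A.3 Proof of Theorem 4.3

Use the construction of Section 5 with $b=\lfloor\sqrt d\rfloor$, which exceeds any fixed constant when $C$ is large. We choose $m\le\sqrt d$ below. Let $\phi^\omega$ be the field (6), and let $\mathcal F$ consist of the $b^m$ models $(\phi^\omega,\ c(t)=t)$. We first work in the coordinates $y$.

**The path.** Define $E_0=t$ and
$$E_k=G(\zeta_k)-G(\zeta_k-bE_{k-1}).$$
We claim that $\frac d{dt}E_k=W_k$ along trajectories. This holds for $k=0$. If it holds for $k-1$, then $\zeta_k-bE_{k-1}$ is constant along trajectories, so $\frac d{dt}E_k=H(\zeta_k)\,bW_{k-1}=W_k$.

Also, $E_m\ge0$, and $E_m=0$ unless $t>0$ and all $\zeta_k>0$. By (7), $p_0e^{E_m-t}$ is constant along trajectories. The flow preserves volume, so it generates $q_t=p_0e^{E_m-t}$.

Let $k_0=\lceil4m\ln b\rceil+12m$. With the sum running over the $m(b-1)$ unselected coordinates of the levels, define
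$$\chi=1-H\Big(\sum H(y_{k,i}+1)-k_0\Big),\qquad\hat p^{\,\omega}_t=p_0\,e^{\chi E_m}.$$
The cutoff $\chi$ is constant along trajectories.

**The loss.** By (7), the residual of the model $\omega$ on its own path is $(1-\chi)W_m$. This lies between $0$ and $b^m\mathbf 1\{\chi<1\}$.

The function $e^{y/b-G(y)}$ has integral $b$ over $(-\infty,0]$. Since $G(y)\ge(y-1)_+$, its integral over $[-1,\infty)$ is at most $6$. So $\nu(y>-1)\le6/b$. If $\chi<1$, then more than $k_0$ of the $mb$ coordinates exceed $-1$. The exponential Markov inequality gives
$$p_0(\chi<1)\le e^{6(e-1)m-k_0}\le e^{-1}b^{-4m}.$$
We have $Z_t\ge1$, $\hat p^{\,\omega}_t\le e\,q_t$, and $q_t(\chi<1)=p_0(\chi<1)$. Therefore $\delta\le b^{-m}$.

**Rescaling.** Put $\Gamma=2mb^m$ and $x_{k,i}=\Gamma^{-k}y_{k,i}$, and leave the other coordinates unchanged. This linear change of variables preserves residuals and total variation distances.

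In the coordinates $x$, the nonzero components of the field are $\Gamma^{-k}bW_{k-1}\le1/m$. Its Jacobian has at most $m^2$ nonzero entries. These correspond to pairs of levels $j<k$, and each is at most $2b^m\Gamma^{j-k}\le1/m$. Hence $|\phi^\omega|\le1$ and $\|\nabla\phi^\omega\|_{\rm op}\le1$.

By the recursion for $E_k$, all first and second partial derivatives in $(t,y)$ of $\ln\hat p^{\,\omega}$ and of the field are $b^{O(m)}$. Rescaling multiplies them by at most $\Gamma^{2m}$. By Markov's inequality, some $R=b^{O(1)}$ satisfies $p_0(|x|>R)\le10^{-4}$. So Assumption 4.1 holds with $K=1$ whenever $S\ge b^{C_0m^2}$, for a universal $C_0\ge1$.

Take the largest $m$ with this property. The conditions on $S$ give
$$1\le m\le\sqrt d,\qquad M=b^m\le S,\qquad m\ln b\ge\tfrac12\sqrt{\ln S\,\ln b/C_0}.$$

**Hiding.** Let $A_\omega$ be the set on which all $\zeta_k$ are positive and at most $k_0+m$ of the $mb$ coordinates are positive. Outside $A_\omega$, the smooth nonnegative function $\chi E_m$ vanishes for all $t$, so its first derivatives vanish too. A query outside $A_\omega$ therefore gets the same answer as it would for the constant path $\hat p_t=p_0$.

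On the other hand, $Z_1\ge e\,q_1(\chi=1)\ge5/2$. Hence $p_1(A_\omega)\ge1-1/Z_1\ge3/5$.

The number of secrets $\omega$ with $y\in A_\omega$ is at most the product over the levels of their numbers of positive coordinates. By the arithmetic–geometric mean inequality, any fixed point lies in $A_\omega$ for at most
$$\Big(\frac{k_0+m}m\Big)^m\le(4\ln b+14)^m\le b^{m/2}$$
values of $\omega$.

Run the algorithm against the constant path, and draw $\omega$ uniformly and independently. Suppose that $Q+1\le b^{m/2}/10$, which holds for small $c$. With probability at least $9/10$, neither a query nor the output lies in $A_\omega$. On that event, the run against $\hat p^{\,\omega}$ is identical. So for some $\omega$, the output on the path $\hat p^{\,\omega}$ lies in $A_\omega$ with probability at most $1/10$. Its total variation error is at least $3/5-1/10=1/2$. Finally, $\delta\le b^{-m}\le\min\{10^{-4},1/Q\}$. ∎

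### A.4 Proof of Proposition 4.5

Let $\psi$ be the standard logistic density, so that $|\psi'|\le\psi$. Let $N$ be a large integer. Both constructions have stiffness $N^{O(1)}$, so we may take $N=S^{\Omega(1)}$.

**Part 1.** Let $a_0=0$, and let $a_1,\dots,a_N$ be independent and uniform on $[0,N^{-3}]$. For $t\in[i/N,(i+1)/N]$, put
$$a(t)=a_i+H(Nt-i)(a_{i+1}-a_i).$$
Let $\kappa$ be a fixed smooth bump density, rescaled to have support $[-N^{-5},N^{-5}]$. Define
$$\hat p_t(x)=0.9\,\kappa(x-a(t))+0.1\,\psi(x).$$
The model $\phi_t=\dot a(t)$, $c=0$ has $|\phi|,|\partial_t\phi|\le1$. Its residual satisfies $|\rho|=0.1\,|\dot a\,\psi'|/\hat p_t\le2N^{-2}$.

Suppose that an algorithm makes fewer than $N$ queries. Simulate it by answering the $i$-th query $(t,x)$ truthfully if $t\le i/N$, and according to $0.1\,\psi$ otherwise. In the simulation, the $i$-th query is independent of $a_i,\dots,a_N$.

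If $t>i/N$, then $a(t)$ is a convex combination of two of these variables, one with coefficient at least $1/2$. The simulated answer can be wrong only if $|x-a(t)|\le N^{-5}$, which has probability at most $4N^{-2}$. Likewise, the simulated output is within $N^{-5}$ of $a_N$ with probability at most $2N^{-2}$.

So for some choice of $(a_i)$, the true output lands in that window with probability at most $4/N$. The target gives the window mass at least $0.9$.

**Part 2.** Let $\kappa_1,\dots,\kappa_N$ be translates of a bump density of width $1/(2N)$, with disjoint supports in $[0,1]$. Define
$$\hat p^{\,j}_t=\psi+(e^t-1)\kappa_j,\qquad\phi^j_t(x)=\frac1{\hat p^{\,j}_t(x)}\int_{-\infty}^x(\psi-\kappa_j),\qquad c(t)=t.$$
Then $\partial_t\hat p^{\,j}+\partial_x(\hat p^{\,j}\phi^j)=\hat p^{\,j}$, so the residual is zero. The field equals $1+e^x$ for $x<0$ and $-(1+e^{-x})$ for $x>1$. Thus the field and its first two derivatives are $N^{O(1)}$ everywhere.

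The $j$-th target gives mass at least $1-1/e>3/5$ to the support of $\kappa_j$. A query outside that support sees only $\psi$. By the hiding argument of Appendix A.3, an algorithm with at most $N/10-1$ queries has total variation error at least $1/2$ for some $j$. ∎
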